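# Tight exponents for the integrality gap of pattern-based models for two-dimensional staged cutting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the linear programming (LP) bounds of pattern-based models can be from the integer optimum in two-dimensional guillotine cutting stock, with trimming and without rotation. For every fixed number k ≥ 2 of stages, an LP bound z can be rounded with $O(z^{1-1/k}(\log z)^{1/k})$ additional plates. We construct instances that need $z^{1-1/k-o(1)}$ additional plates. The exponent 1 − 1/k is also the threshold of additive approximation. It is attained by a randomized algorithm whose expected time is polynomial in the total demand and the input length, and any smaller exponent is NP-hard to attain. With an unlimited number of stages, the gap is $O(z/(\log z)^{1/4})$ and can be $\Omega(z/(\log z)^5)$, and no exponent below 1 is attainable in polynomial time unless P = NP. For the two-staged knapsack problem on a plate μ ≥ 2 times as high as the tallest item, the strip packing and staged pattern models have relative gap $O(\sqrt{(\log\mu)/\mu})$, and the exponent 1/2 is best possible.

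**Keywords** Guillotine cutting · Staged pattern model · LP-relaxation · Integrality gap · Hardness of approximation

## 1 Introduction

In two-dimensional guillotine cutting, rectangular items are obtained from plates of height H and width W by edge-to-edge cuts. There are m item types. Type i has height $h_i\le H$, width $w_i\le W$ and demand $d_i$, and $n=\sum_i d_i$ is the total demand. All data are positive integers, items cannot be rotated, and waste may be trimmed from an item at the end. A cutting is *k-staged* if it consists of k rounds of parallel cuts, alternately horizontal and vertical. The k-staged cutting stock problem asks for the least number $z_k^*$ of plates that meet all demands. We write k = ∞ when the number of stages is unlimited. The two-staged knapsack problem (2DK) has a single plate and profits $p_i$, and asks for a most profitable cutting that does not exceed the demands.

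Since Gilmore and Gomory [8], these problems have been solved with models whose variables are cutting patterns. Mrad et al. [16] used a model with separate patterns for the two stages, and Kwon et al. [14] compared the LP bounds of several two-staged cutting stock models. Kang et al. [10] made such a comparison for the 2DK. They showed that the level packing and strip packing models of Lodi and Monaci [15] and the staged pattern model give successively tighter bounds, each within a factor 2 of the next. In their experiments, the pattern-based bounds are also close to the integer optimum. This raises the question of how close they must be, and how the answer depends on the number of stages.

One-staged cutting is the one-dimensional cutting stock problem. Here an LP bound z is within $O(\log^2 z)$ of the optimum by Karmarkar and Karp [11], and within $O(\log z)$ by Hoberg and Rothvoss [9]. The gap was recently shown to be unbounded [17], and Ripatti [19] gave a lower bound of order $\sqrt{\log z/\log\log z}$.

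For two stages, Caprara et al. [3] gave an asymptotic fully polynomial approximation scheme and proved that the LP bound with one variable per plate pattern is asymptotically optimal. Two-staged cutting from a roll of unbounded height is also known as train delivery. With item heights at most 1, Eisenbrand et al. [5] bounded its gap by $O(\sqrt n\log^{3/2}n)$, and Rothvoß [20] obtained additive error $O(z^{3/5})$. For unlimited stages, Bansal et al. [1] gave an asymptotic polynomial-time approximation scheme. We know of no earlier lower bound on the gap of guillotine cutting stock that grows faster than the one-dimensional bounds.

Our results are the following.

- For every fixed k ≥ 2, the worst-case additive gap has exponent exactly 1 − 1/k. The upper bound holds for the staged pattern model. The lower bound holds even for the stronger model whose columns are whole plate patterns that respect the demands (Theorem 7).
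- For fixed k, the same exponent is the limit of algorithms whose time is polynomial in n and the input length. A randomized algorithm attains it, and improving it is strongly NP-hard (Theorem 7).
- With unlimited stages, the worst-case gap is linear up to logarithmic factors. Unless P = NP, the scheme of [1] cannot be improved to one whose running time and additive term are both polynomial in 1/ε (Theorem 8).
- For the 2DK, the two pattern-based bounds studied in [10] approach the optimum as the ratio μ of plate height to largest item height grows. The worst-case exponent of convergence is 1/2 (Theorem 9).

The upper bounds apply linear grouping [6] stage by stage, in the spirit of [1, 3], and use the theorem of [9] within each group. The main new ingredient is the lower-bound construction. Each of the first k − 1 stages selects one of B digits, so the remaining rectangle has one of $B^{k-1}$ shapes. A set of Behrend type [2] supplies almost B further choices in the last stage. This gives almost $B^k$ copies of a small one-dimensional instance, and any exchange between copies costs about 1/B of a plate. Staircases of alternating long items were used for a different purpose by Khan et al. [13].

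Section 2 defines the models, and Sect. 3 compares their bounds with the integer optimum. Section 4 concludes. Two supporting propositions are proved in the appendices. Logarithms have base 2.

## 2 Integer programming models for staged cutting

A *level-j box* is a rectangle with integer sides that fits in the plate. We write it as (ℓ, t), with *length* ℓ and *thickness* t. The length is the height when j is even and the width when j is odd. The plate is the level-0 box (H, W). A *division* of a level-j box (ℓ, t) is a possibly empty list of level-(j+1) boxes $(t,t_1),\dots,(t,t_r)$ with $t_1+\dots+t_r\le\ell$.

Fix k. A *layout* of a box is obtained by dividing it recursively down to level k. The resulting level-k boxes are its *slots*. A *pattern* is a layout in which each slot is empty or holds one item that fits in it. For a pattern q, the vector $\boldsymbol a^q$ counts the items of each type.

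A pattern of a box can also be used in any larger box of the same level. A k-staged pattern is also (k+1)-staged, since a slot can be divided into a single box. A *guillotine pattern* is a pattern that is k-staged for some k.

### 2.1 Cutting stock models

For a level-j box R, let $Q_j(R)$ be the set of its divisions if j < k, and the set of placements of one item in R if j = k. Let $Q_j$ be the disjoint union of these sets over R, where only the plate is considered for j = 0. Let $a_R^q$ and $a_i^q$ be the numbers of boxes R and of type-i items produced by q. The *staged pattern model* is

$$
\begin{aligned}
\mathrm{SM}_k:\quad \text{minimize}\quad &\sum_{q\in Q_0}x_q\\
\text{subject to}\quad &\sum_{q\in Q_{j-1}}a^q_Rx_q\ge\sum_{q\in Q_j(R)}x_q &&\text{for } 1\le j\le k \text{ and all level-}j\text{ boxes }R,\\
&\sum_{q\in Q_k}a_i^qx_q\ge d_i &&\text{for } 1\le i\le m,
\end{aligned}
$$

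with nonnegative integer variables. For k = 2, the divisions of levels 0 and 1 correspond to height patterns and width patterns.

The *full pattern model* has one variable for each k-staged plate pattern q with $\boldsymbol a^q\le\boldsymbol d$:

$$\mathrm{FM}_k:\quad\text{minimize}\ \sum_qx_q\quad\text{subject to}\quad\sum_q\boldsymbol a^qx_q\ge\boldsymbol d,\quad x_q\in\mathbb Z_+ .$$

It is also defined for k = ∞. As in [10], $z_{\rm LP}^{\rm model}$ denotes the LP-relaxation bound of a model.

A *plan* for a box is a finite family of its patterns with weights $x_q\ge0$. These patterns need not respect the demands. The *weight* of the plan is $\sum_qx_q$, and its *load* is $\sum_q\boldsymbol a^qx_q$.

**Proposition 1** *The bound $z_{\rm LP}^{\mathrm{SM}_k}$ is the least weight of a k-staged plan for the plate with load at least $\boldsymbol d$. Hence $z_{\rm LP}^{\mathrm{SM}_k}\le z_{\rm LP}^{\mathrm{FM}_k}\le z_k^*$.*

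*Proof* The weighted numbers of divisions and placements in such a plan form an LP solution of the same value.

Conversely, take an LP solution of value z. Let $s_j(R)$ be the left side of the constraint for j and R, and put $s_0=z$ for the plate. Generate a random pattern from the top down. Each level-j box R chooses $q\in Q_j(R)$ with probability $x_q/s_j(R)$, and stays empty with the remaining probability. By induction on j, the expected number of level-j boxes R is $s_j(R)/z$, and the expected number of uses of q is $x_q/z$. Multiplying this distribution by z gives the required plan. □

Some variants of $\mathrm{SM}_k$ restrict the divisions, for example by imposing the demands on width patterns. If such a variant can still produce the item vectors of all patterns of $\mathrm{FM}_k$, its bound lies between the two bounds above, so our results apply to it.

### 2.2 Knapsack models

Assume $h_1\ge\dots\ge h_m$. A *width pattern* is a nonzero vector $\boldsymbol a^q\in\mathbb Z_+^m$ with $\boldsymbol a^q\le\boldsymbol d$ and $\sum_iw_ia_i^q\le W$. It defines a strip of height $h_i$, where i is the first index in its support. Let $\xi_i$ be the sum of $x_q$ over the width patterns with first index i. The *strip packing model* for the 2DK is

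$$\mathrm{PM}:\quad\text{maximize}\ \sum_q\sum_ip_ia_i^qx_q\quad\text{subject to}\quad\sum_q\boldsymbol a^qx_q\le\boldsymbol d,\quad\sum_ih_i\xi_i\le H,\quad x_q\in\mathbb Z_+ .$$

A *height pattern* is a vector $\boldsymbol b^r\in\mathbb Z_+^m$ with $\sum_ih_ib_i^r\le H$. The *staged pattern model* SM replaces the height constraint of PM by $\boldsymbol\xi\le\sum_r\boldsymbol b^ry_r$ and $\sum_ry_r\le1$, with binary $y_r$. The optimal profit $z^*$ satisfies $z^*\le z_{\rm LP}^{\rm SM}\le z_{\rm LP}^{\rm PM}$ [10, Proposition 1].

## 3 Comparison of the LP bounds with the integer optimum

### 3.1 Rounding a fractional solution

A set of slots *absorbs* a load $\boldsymbol y$ if, for every i, the amount $y_i$ can be distributed over slots in which type i fits, with each slot receiving at most 1 in total. We use three known facts.

**(F1)** [9, Theorem 2] There is a constant $C_0\ge1$ with the following property. If the Gilmore–Gomory bound of a one-dimensional cutting stock instance is at most N, where N ≥ 1, then $N+C_0\log(N+1)$ bins suffice. Patterns in this bound may exceed the demands. Such a packing can be found in expected time polynomial in the number of pieces and the input length.

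**(F2)** [4] Rectangles of width at most W, height at most h ≤ H and total area 𝒜 can be arranged in strips of width W and total height at most 2𝒜/W + h. Each strip has height at most h. Filling plates with these strips in order gives at most 4𝒜/(HW) + 3 two-staged patterns.

**(F3)** Bipartite transportation polytopes with integer capacities are integral. Thus slots that absorb $\boldsymbol d$ can hold all items, one per slot. Slots that absorb $\boldsymbol y\le\boldsymbol d$ can hold a set of items that respects the demands and has profit at least $\sum_ip_iy_i$.

Choose integers $N_0\ge N_1\ge\dots\ge N_k=1$. Put $\lambda=\lceil C_0\log(N_0+1)\rceil$, and define $\rho_j$ by

$$1+\rho_j=\prod_{i=j}^{k-1}\Big(1+\frac{N_{i+1}+\lambda}{N_i}\Big).$$

**Proposition 2** *Consider a plan of weight at most $N_j$ for a level-j box R. Its load is absorbed by the slots of $N_j$ layouts of R together with a set of extra slots. Each extra slot fits in R, and their total area is at most $\rho_jN_j\,\mathrm{area}(R)$.*

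*Proof* We use downward induction on j. For j = k, the box itself is a slot and absorbs the load.

Let j < k, R = (ℓ, t), $N=N_j$ and $G=N_{j+1}$. A *child* is an occurrence of a box in the first division of a pattern of the plan. It inherits the weight of that pattern. Sort all children by nonincreasing thickness. Split the sequence into groups $0,1,\dots,\bar r$ of weight exactly G, except that the last group may be lighter. The weight of a child may be shared between groups. Let $t_r$ be the largest thickness in group r.

Group r is a plan of weight at most G for the box $(t,t_r)$. By induction, its load is absorbed by G layouts of this box and some extra slots. It remains to place these layouts in copies of R.

Consider the one-dimensional instance with capacity ℓ and G pieces of size $t_r$ for each r ≥ 1. We claim that its Gilmore–Gomory bound is at most N. Suppose that a child of weight x has weight x′ in group r − 1, where $1\le r\le\bar r$. Replace it by a piece of size $t_r$ with probability x′/x. With the probability left over after all r, delete it. No child becomes thicker, so each pattern becomes a random feasible one-dimensional pattern. The weighted expected number of pieces with index r is G, which proves the claim.

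By (F1), the layouts for groups r ≥ 1 fit in N + λ copies of R. Those for group 0 fit in G further copies. Keep N copies, and declare the slots of the other G + λ copies extra. The extra slots obtained by induction have area at most $\rho_{j+1}$ times the area of all placed boxes. Hence the total extra area, divided by area(R), is at most

$$G+\lambda+\rho_{j+1}(N+G+\lambda)=\rho_jN.\qquad\square$$

**Proposition 3** *For k ≥ 2 and $z\ge\max\{2,z_{\rm LP}^{\mathrm{SM}_k}\}$, we have $z_k^*\le z+O\big(k\,z^{1-1/k}(\log z)^{1/k}\big)$, with an absolute implied constant.*

*Proof* Put $N_0=\lceil z\rceil$ and $\tau=(N_0/\lambda)^{1/k}$. It suffices to use $N_0+O(kN_0/\tau)$ plates. The items have total area at most $N_0HW$. If τ < k, then (F2) gives at most $7N_0\le7kN_0/\tau$ plates.

Otherwise set $N_j=\lceil\lambda\tau^{k-j}\rceil$ for j < k, which agrees with the choice of $N_0$. Then $(N_{j+1}+\lambda)/N_j\le3/\tau$ for all j < k, so $\rho_0\le e^{3k/\tau}-1\le20k/\tau$. Apply Proposition 2 to a plan given by Proposition 1. By (F2), the extra slots can be cut from $4\rho_0N_0+3$ further plates. By (F3), all items can then be placed in slots. □

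### 3.2 A family of difficult instances

Let $\gamma_1,\dots,\gamma_{3g}$ be a list of integers with sum zero. A *zero triple* is a set of three indices whose entries sum to zero. The list is *solvable* if its indices can be partitioned into zero triples. It is *fractionally solvable* if the zero triples have nonnegative weights that cover every index exactly once. These weights necessarily sum to g.

Let k, B ≥ 2. Fix a nonempty set $A\subseteq\{0,\dots,B-1\}$ that is *average-free*: for elements of A, the equation $b_1+b_2+b_3=3b_0$ implies $b_0=b_1=b_2=b_3$. With $\bar\gamma=\max\{1,\max_\nu|\gamma_\nu|\}$, define

$$S_j=6\bar\gamma(20B)^j,\qquad D=6k,\qquad U=10DBS_k,\qquad D_j=(D-\lfloor j/2\rfloor)U .$$

The scales $S_j$ are well separated. For j ≥ 1,

$$\Big|\sum_{i=0}^{j-1}\eta_iS_i\Big|<\frac{S_j}{4}\qquad\text{whenever all }|\eta_i|\le2B. \tag{1}$$

For $\boldsymbol c=(c_1,\dots,c_{k-1})\in\{0,\dots,B-1\}^{k-1}$, put $c_0=0$, $e_{-1}(\boldsymbol c)=e_0(\boldsymbol c)=0$, and

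$$e_j(\boldsymbol c)=c_jS_j-e_{j-1}(\boldsymbol c),\qquad 1\le j\le k-1. \tag{2}$$

Each $e_j(\boldsymbol c)$ is a multiple of $S_1$. By (1), it determines $c_1,\dots,c_j$.

The plate is a square of side DU. The items are listed below. An item of *family* j is oriented like a level-j box, and a core is oriented like a level-k box.

| Item | Family | Length | Thickness |
|---|---|---|---|
| filler $F_j(\alpha,\beta)$ | $1\le j\le k-1$ | $D_j+(\alpha-\tfrac12)S_{j-1}$ | $U+\alpha S_{j-1}-\beta S_j$ |
| number item $X(\boldsymbol c,b,\nu)$ | k | $D_k+e_{k-1}(\boldsymbol c)$ | $U+bS_k+\tfrac13e_{k-2}(\boldsymbol c)+\gamma_\nu$ |
| core $K(b)$ | none | $D_k-S_k$ | $D_{k-1}-3U-3bS_k$ |

A *key* is a pair $(\boldsymbol c,b)$ with b ∈ A. There are $L=B^{k-1}|A|$ keys. Each key contributes the following demand:

- g copies of $F_j(c_{j-1},c_j)$ for each j < k;
- g copies of K(b);
- one copy of $X(\boldsymbol c,b,\nu)$ for each ν ≤ 3g.

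Fillers and number items are called *thin*. All sides are integers. Each side differs by at most $3BS_k$ from its *nominal value*, which is the multiple of U displayed in the table: $D_j$, U or $D_{k-1}-3U$. Note that

$$(2D+1)\cdot3BS_k<U. \tag{3}$$

Both sides of a core exceed DU/2, so a plate holds at most one core. A thin item has length greater than DU/2 and thickness greater than U/2. Equally oriented thin items must therefore be stacked in the direction of their thickness. In particular, a plate holds at most 2D thin items of each orientation.

**Proposition 4** *If the list is solvable, then $z_k^*=z_\infty^*=gL$. If it is fractionally solvable, then $z_{\rm LP}^{\mathrm{SM}_k}=z_{\rm LP}^{\mathrm{FM}_k}=z_{\rm LP}^{\mathrm{FM}_\infty}=gL$.*

*Proof* There are gL cores, so all these values are at least gL.

Fix a key and a zero triple, and write $e_j=e_j(\boldsymbol c)$. For 0 ≤ j < k, consider the level-j box $R_j=(D_j+e_{j-1},\,D_{j+1}+e_j)$. The box $R_0$ is the plate. For j ≥ 1, divide $R_{j-1}$ into $R_j$ and a box of thickness

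$$U+e_{j-2}-e_j=U+c_{j-1}S_{j-1}-c_jS_j .$$

The latter box holds $F_j(c_{j-1},c_j)$, because $e_{j-1}\ge(c_{j-1}-\frac12)S_{j-1}$ by (1) and (2).

The core and the three number items have lengths at most $D_k+e_{k-1}$, and their thicknesses sum to $D_{k-1}+e_{k-2}$. One division of $R_{k-1}$ therefore holds all four. This gives a k-staged pattern that respects the demands. For each key, use these patterns according to the partition or the weights of the zero triples. □

To analyze arbitrary guillotine patterns, we attach two scores to the items. A thin item of family j has σ-score

$$\sigma_j=(j-1)+(j-3)+\dots=\lfloor j^2/4\rfloor ,$$

where the sum runs over the positive terms. Put $\sigma^*=\sigma_1+\dots+\sigma_{k-1}+3\sigma_k$. The π-scores are

$$\pi(F_j(\alpha,\beta))=3(\beta-\alpha),\qquad\pi(X(\boldsymbol c,b,\nu))=-c_{k-1}-b,\qquad\pi(K(b))=3b.$$

The scores σ(P) and π(P) of a pattern P are the sums over its items. The items contributed by one key have total σ-score $g\sigma^*$ and total π-score 0.

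**Proposition 5** *Let P be a guillotine pattern that contains a core.*

(a) *P has at most k + 2 thin items. Call P* full *if equality holds.*

(b) *If P is full, then $\sigma(P)\ge\sigma^*$. Call a full pattern* regular *if equality holds.*

(c) *If P is regular, then π(P) ≥ 0. Call a regular pattern* perfect *if equality holds.*

(d) *A perfect pattern has exactly three number items. They have the same key, and their entries $\gamma_\nu$ sum to at most 0.*

*Proof* Follow the cuts from the plate down to the core. Each cut removes a part whose extent perpendicular to the cut is less than DU/2. The items in that part are thin, have their lengths parallel to the cut, and have total thickness at most this extent.

List the thin items in the order in which they are removed, in any order within a part. We obtain two conditions.

(i) The length of a thin item, plus the thicknesses of all earlier items of the opposite orientation, is at most DU.

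(ii) In each direction, the side of the core, plus the thicknesses of all thin items whose thickness lies in that direction, is at most DU.

Each of these inequalities has at most 2D + 1 terms on the left. By (3), it remains true when all terms are replaced by their nominal values.

(a) By (ii), at most ⌊k/2⌋ thin items have a family of parity opposite to k. At most ⌊(k−1)/2⌋ + 3 have a family of the same parity as k. These bounds sum to k + 2.

(b) Give the s-th listed item of odd family the *rank* 2s − 1, and the s-th listed item of even family the rank 2s. In a full pattern both bounds in (a) are attained, so the ranks are 1, …, k − 1, k, k + 2, k + 4.

By (i), an item of family j is preceded by at most ⌊j/2⌋ items of the opposite orientation. Their ranks sum to at most $\sigma_j$, with equality only if there are exactly ⌊j/2⌋ of them. Summing over all pairs of oppositely oriented thin items gives

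$$\sigma(P)\ \ge\ \sum_{\rm pairs}(\text{rank of the earlier item})\ \ge\ \sum_{\rm pairs}(\text{smaller rank})\ =\ \sigma^* .$$

Suppose that equality holds. The second inequality shows that the list is in order of rank. The first then shows that an item of rank r and family j satisfies ⌊j/2⌋ = ⌊min{r, k}/2⌋. Since j and min{r, k} have the same parity, they are equal. Thus the families in a regular pattern are 1, 2, …, k − 1, k, k, k, in this order.

(c) Write the items of a regular pattern as $F_j(\alpha_{j-1},\beta_j)$ for j < k, $X(\boldsymbol c^s,b_s,\nu_s)$ for s = 1, 2, 3, and $K(b_0)$. Here $\alpha_0=0$. Put $T_0=0$ and

$$T_j=\sum_{1\le i\le j,\ i\equiv j\ (\mathrm{mod}\ 2)}(\beta_iS_i-\alpha_{i-1}S_{i-1}).$$

The fillers of families j, j − 2, … have total thickness $\lceil j/2\rceil U-T_j$. Conditions (i) and (ii) therefore give

$$(\alpha_j-\tfrac12)S_j\le T_j,\qquad1\le j\le k-2, \tag{4}$$

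$$e_{k-1}(\boldsymbol c^s)\le T_{k-1},\qquad s=1,2,3, \tag{5}$$

$$(b_1+b_2+b_3-3b_0)S_k+\sum_{s=1}^3\big(\tfrac13e_{k-2}(\boldsymbol c^s)+\gamma_{\nu_s}\big)\le T_{k-2}. \tag{6}$$

Apply (1) to these inequalities, noting that $|\sum_s\gamma_{\nu_s}|\le S_0$. Since the digits are integers, we obtain $\alpha_j\le\beta_j$, $c^s_{k-1}\le\beta_{k-1}$ and $b_1+b_2+b_3\le3b_0$. Hence every term of

$$\pi(P)=3\sum_{j=1}^{k-2}(\beta_j-\alpha_j)+\sum_{s=1}^3(\beta_{k-1}-c^s_{k-1})+(3b_0-b_1-b_2-b_3)$$

is nonnegative.

(d) In a perfect pattern all these terms vanish. Since A is average-free, $b_0=b_1=b_2=b_3$. Since $\alpha_j=\beta_j$ for 1 ≤ j ≤ k − 2, we have $T_j=e_j(\boldsymbol\beta)$ for all j < k.

We also have $c^s_{k-1}=\beta_{k-1}$, so (2) and (5) give $e_{k-2}(\boldsymbol c^s)\ge e_{k-2}(\boldsymbol\beta)$. Inequality (6) becomes

$$\frac13\sum_s\big(e_{k-2}(\boldsymbol c^s)-e_{k-2}(\boldsymbol\beta)\big)+\sum_s\gamma_{\nu_s}\le0 .$$

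Each difference is a nonnegative multiple of $S_1$, and $S_1>9\bar\gamma$. All three differences must therefore be zero. It follows that $\boldsymbol c^s=\boldsymbol\beta$ for every s, and that $\sum_s\gamma_{\nu_s}\le0$. □

**Proposition 6** *If the list is not solvable, then $z_\infty^*\ge gL+\dfrac{L}{200k^5B}$.*

*Proof* Take a solution with gL + Δ plates, and remove any surplus items. Exactly gL plates contain a core. Among these, let $n_1\le n_2\le n_3$ be the numbers that are not full, not regular and not perfect, respectively.

There are (k+2)gL thin items, and each of the Δ plates without a core holds at most 4D = 24k of them. Proposition 5(a) gives

$$n_1\le24k\Delta .$$

The σ-scores are nonnegative integers with total $gL\sigma^*$. By Proposition 5(b), the full plates contribute at least $(gL-n_1)\sigma^*+(n_2-n_1)$. Hence

$$n_2\le(\sigma^*+1)n_1\le k^3n_1 .$$

The π-scores are integers of absolute value at most 3B, with total 0. Exactly $(k+3)n_2$ items lie outside the regular plates. By Proposition 5(c), the regular plates contribute at least $n_3-n_2$. Hence

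$$n_3\le\big(1+3B(k+3)\big)n_2\le8kB\,n_2 .$$

Suppose that the number items of some key filled g perfect plates. By Proposition 5(d), the list would be partitioned into triples with nonpositive sums. As the total is zero, the list would be solvable. Thus each key accounts for at most g − 1 perfect plates, and $n_3\ge L$. Combining the inequalities gives $L\le192k^5B\Delta$. □

It remains to choose the list and the set A.

**Example 1** Take the following list, with g = 6:

$$-11,-11,-11,\ \ 1,1,1,\ \ -2,-2,-2,\ \ -8,-8,-8,\ \ 22,22,\ \ 16,16,\ \ -20,\ \ 4 .$$

Give weight 3/2 to each of (−11, −11, 22), (1, 1, −2) and (−8, −8, 16). Give weight 1/2 to each of (22, −20, −2), (−20, 4, 16) and (4, −2, −2). Spread each weight evenly over the index triples with these values. Every index is then covered exactly once, so the list is fractionally solvable.

The only odd entries are −11 and 1, and 10 does not occur. Every zero triple therefore contains −11 either twice or not at all. Since −11 occurs three times, the list is not solvable.

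**Example 2** This is the construction of Behrend [2]. Let s ≥ 1, $r=2^s$ and $B_s=(3r)^s$. The vectors in $\{0,\dots,r-1\}^s$ have at most $sr^2$ different Euclidean norms. Take a largest class of equal norm, and read its vectors as numbers in base 3r. Call the resulting set $A_s$.

No carries occur in $b_1+b_2+b_3$ or in $3b_0$, so equality of these numbers implies the same equality for the vectors. By strict convexity of the Euclidean ball, the four vectors then coincide. Thus $A_s$ is average-free. Moreover,

$$|A_s|\ge2^{-5s}B_s,\qquad s\le\sqrt{\log B_s},\qquad B_{s+1}\le B_s^3 . \tag{7}$$

### 3.3 The gap for cutting stock

**Theorem 7** *Let k ≥ 2 be fixed.*

(a) *With $z=\max\{2,z_{\rm LP}^{\mathrm{SM}_k}\}$, every instance satisfies*

$$z_k^*\le z+O\big(z^{1-1/k}(\log z)^{1/k}\big).$$

*A solution satisfying this bound with $z=\max\{2,z_{\rm LP}^{\mathrm{FM}_k}\}$ can be found in expected time polynomial in n and the input length.*

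(b) *There are instances with arbitrarily large $z=z_{\rm LP}^{\mathrm{SM}_k}=z_{\rm LP}^{\mathrm{FM}_k}$ for which*

$$z_k^*\ge z_\infty^*\ge z+z^{1-1/k}\,2^{-O(\sqrt{\log z})}.$$

(c) *For every fixed δ > 0, given an instance and an integer z, it is strongly NP-hard to distinguish $z_k^*=z_\infty^*=z$ from $z_\infty^*>z+z^{1-1/k-\delta}$.*

*Proof* Part (a) follows from Proposition 3 and from Proposition 10 in Appendix A.

For (b), use the list of Example 1 with $B=B_s$ and $A=A_s$. Propositions 4 and 6 give z = 6L and a gap of at least $z/(1200k^5B)$. By (7), $z\ge2^{-5s}B^k$ and $s\le\sqrt{\log z}$. Hence $B\le z^{1/k}2^{O(\sqrt{\log z})}$.

For (c), deciding whether a list is solvable is NP-hard even for polynomially bounded entries. Indeed, this is 3-Partition [7] after tripling each size and subtracting the target sum.

We may assume δ ≤ 1 − 1/k. Let $s_0$ be a sufficiently large constant depending on k and δ. Choose the least $s\ge s_0$ with $B_s\ge g^{1/\delta}$, and take $B=B_s$ and $A=A_s$. By (7), B is polynomial in g. The instance can thus be built in polynomial time, and all its numbers are polynomially bounded. For z = gL,

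$$z^{1/k+\delta}\ge\big(2^{-5s}B^k\big)^{1/k+\delta}\ge2^{-5s}B^{1+2\delta}\ge gB\cdot2^{-5s}B^\delta>200k^5gB .$$

Therefore $L/(200k^5B)>z^{1-1/k-\delta}$, and Propositions 4 and 6 complete the reduction. □

In (b) and (c), the integer solution may use any number of stages. Additional stages thus do not remove the gap or the hardness.

**Theorem 8** *Let the number of stages be unlimited.*

(a) *Every instance with $z=z_{\rm LP}^{\mathrm{FM}_\infty}\ge2$ satisfies $z_\infty^*\le z+O(z/(\log z)^{1/4})$.*

(b) *There are instances with arbitrarily large $z=z_{\rm LP}^{\mathrm{FM}_\infty}$ and $z_\infty^*\ge z+z/(2400(\log z)^5)$.*

(c) *For every fixed δ > 0, it is strongly NP-hard to distinguish $z_\infty^*=z$ from $z_\infty^*>z+z^{1-\delta}$. Hence, unless P = NP, no algorithm with time polynomial in n, the input length and 1/ε always uses at most $(1+\varepsilon)z_\infty^*+O(\varepsilon^{-C})$ plates, for any constant C.*

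*Proof* For (a), apply Proposition 11 in Appendix B with $\varepsilon=\Theta((\log z)^{-1/4})$. For large z, it gives $k=O((\log z)^{3/4}(\log\log z)^2)$ with $z_{\rm LP}^{\mathrm{SM}_k}\le(1+18\varepsilon)z$. For this k, we have $k((\log z)/z)^{1/k}=o(\varepsilon)$. Proposition 3 and $z_\infty^*\le z_k^*$ give the claim.

For (b), use Example 1 with B = 2 and A = {0}, and let k grow. Then $z=6\cdot2^{k-1}$, so k ≤ log z. Apply Propositions 4 and 6.

For (c), apply Theorem 7(c) with δ/2 and a fixed k ≥ 2/δ. An algorithm as described, run with $\varepsilon=\Theta(z^{-1/(C+1)})$, would use $z+O(z^{1-1/(C+1)})$ plates when $z_\infty^*=z$. For large z, it would distinguish the two cases with δ = 1/(C+2). □

### 3.4 The gap for the two-staged knapsack problem

**Theorem 9** *Every 2DK instance with $\mu=H/h_1\ge2$ satisfies*

$$z^*\ge\Big(1-O\big(\sqrt{(\log\mu)/\mu}\big)\Big)z_{\rm LP}^{\rm PM}.$$

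*There are instances with arbitrarily large μ, and with profits equal to areas, for which*

$$z^*\le\Big(1-\mu^{-1/2}\,2^{-O(\sqrt{\log\mu})}\Big)z_{\rm LP}^{\rm SM}.$$

*Proof* Take an optimal LP solution of PM, and put $G=\lceil\sqrt{\mu\log\mu}\rceil$. Sort its strips by nonincreasing height and form groups of weight G, as in the proof of Proposition 2. Let $t_r$ be the largest height in group r. For r ≥ 1, $Gt_r$ is at most the weighted height of group r − 1. Hence $\sum_rGt_r\le H+Gh_1$.

Apply Proposition 2 to each group, with k = 2, j = 1 and $N_0=N_1=G$. Then $\rho_1=O((\log\mu)/G)$. Arrange the extra slots in strips by (F2). The load is now absorbed by strips of height at most $h_1$, whose total height is at most

$$H'=(1+2\rho_1)(H+Gh_1)+h_1=\Big(1+O\big(\sqrt{(\log\mu)/\mu}\big)\Big)H .$$

By (F3), these strips can be filled with items of profit at least $z_{\rm LP}^{\rm PM}$. Select strips by nonincreasing profit per unit height until the next one does not fit in the plate. This keeps at least a fraction $(H-h_1)/H'$ of the profit, which proves the first claim.

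For the second claim, take the list of Example 1, $B=B_s$, $A=A_s$, U = 1000B and W = 13U. A key is now a pair (c, b) with 0 ≤ c < B and b ∈ A, so there are L = B|A| keys. Each key contributes the following items of height B + c:

- six *wide* items of width 7U − 300b;
- one *narrow* item of width $2U+100b+\gamma_\nu$ for each ν ≤ 18.

Let $H=6|A|\sum_c(B+c)$. The items of a key have total width 6W, so all items together have area HW.

A wide item and the narrow items of a zero triple with the same key fill a strip exactly. The weights of Example 1 therefore use every item exactly once, with strips of total weight 6|A| at each height. For each height, choose one type i of that height with probability $\xi_i/(6|A|)$, and take 6|A| strips of that type. This is a random height pattern with mean $\boldsymbol\xi$. Hence $z_{\rm LP}^{\rm SM}=HW$.

Now consider an optimal integer solution. No strip holds two wide items. Call a strip *perfect* if it contains a wide item, its items have equal heights, and their widths sum to W. Such a strip has exactly three narrow items, and

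$$100(b_1+b_2+b_3-3b_0)+\gamma_{\nu_1}+\gamma_{\nu_2}+\gamma_{\nu_3}=0 ,$$

where $b_0$ belongs to the wide item. Since all $|\gamma_\nu|\le22$ and A is average-free, the four items have the same key and the indices form a zero triple. Each key therefore has at most five perfect strips.

Thus at least L wide items are uncut or lie in strips that are not perfect. Each such strip wastes area at least B, and each uncut item has area at least B. The quantity $HW-z^*$ equals both the unused area of the plate and the area of the uncut items. Hence $2(HW-z^*)\ge LB$.

Since $HW=O(LB^2)$, the relative gap is Ω(1/B). Finally, μ ≥ L ≥ B, so (7) gives $B\le\mu^{1/2}2^{O(\sqrt{\log\mu})}$. □

## 4 Conclusion

For oriented guillotine cutting with trimming, the number of stages determines the worst-case accuracy of pattern-based LP bounds. The additive gap is at most logarithmic for one stage and has exponent 1 − 1/k for each fixed k ≥ 2. With unlimited stages, it is linear up to logarithmic factors. Replacing staged patterns by whole plate patterns does not change the exponent. By Theorem 7(c), no lower bound computable in pseudo-polynomial time has a better exponent unless P = NP. These statements are asymptotic, and our constants are too large to say anything about benchmarks of ordinary size.

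We have not closed the factor $2^{O(\sqrt{\log z})}$ in Theorem 7, nor determined the power of log z in Theorem 8. It also remains to treat rotations, and to find an algorithm with the same guarantee whose time is polynomial in the logarithms of the demands.

## Appendix A: Computing the rounded solution

**Proposition 10** *For fixed k ≥ 2 and $z=\max\{2,z_{\rm LP}^{\mathrm{FM}_k}\}$, a k-staged solution with $z+O(z^{1-1/k}(\log z)^{1/k})$ plates can be found in expected time polynomial in n and the input length.*

*Proof* Consider the LP $\min\{\sum_qx_q:\sum_q\boldsymbol a^qx_q\ge\boldsymbol d,\ \boldsymbol x\ge\boldsymbol 0\}$ over all k-staged plate patterns with at most n items. Its value is at most $z_{\rm LP}^{\mathrm{FM}_k}\le n$. Its pricing problem asks for a pattern of maximum price, given nonnegative item prices. A fully polynomial approximation scheme for pricing yields one for such a covering LP, with a solution of polynomial support [11, 18].

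To obtain a scheme for pricing, round the prices down to multiples of ε/n times the largest price. This loses at most a fraction ε of the optimum. The *signature* of a pattern is its number of items together with its rounded price. There are $O(n^3/\varepsilon)$ signatures.

For j = k, …, 0, we compute a list of level-j boxes with patterns. It has the following property: for every nonempty pattern of a level-j box with at most n items, some entry has the same signature and a box that is no larger in either direction.

The list for level k consists of the m item types. Given the list for level j + 1, consider each length t occurring in it and each signature. A dynamic program over signatures finds a multiset of entries of length at most t that has this combined signature and the least total thickness ℓ. If such a multiset exists and the box (ℓ, t) fits in the plate, add it to the list for level j. Replacing each nonempty child of a pattern by its entry shows that the property is preserved. Each level multiplies the list size by $O(n^3/\varepsilon)$, so the time is polynomial for fixed k. The best entry at level 0 solves the rounded pricing problem.

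With accuracy 1/n, we obtain a plan of weight at most z + 1. Delete all boxes that contain no item, and follow the proofs of Propositions 2 and 3. At each level, the boxes have total weight $O(n^2)$. The number of groups created by one recursive call is at most the weight of its children plus one. Hence the numbers of calls, pieces and slots are polynomial. Each call uses (F1) once, and the final assignment is a bipartite matching. □

## Appendix B: Limiting the number of stages

Bansal et al. [1] showed that a number of stages depending only on ε is nearly sufficient. We need an LP version with polynomial dependence on 1/ε. The last step below uses the slicing idea of fractional strip packing [12].

**Proposition 11** *For $\varepsilon=2^{-b}$ with an integer b ≥ 1, there is $k=O(b^2/\varepsilon^3)$ such that $z_{\rm LP}^{\mathrm{SM}_k}\le(1+18\varepsilon)\,z_{\rm LP}^{\mathrm{FM}_\infty}$.*

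*Proof* Represent a guillotine pattern as a binary tree of rectangles, whose leaves are items or waste. Put $T=2b/\varepsilon$ and $\theta=\varepsilon/T$.

We first describe an operation on an internal node R, scaled to the unit square. Starting at R, move repeatedly to a child of largest area until a leaf is reached. The siblings left behind form a sequence of *pieces*, each of area at most 1/2. Call a piece horizontal or vertical according to the cut that removed it. Such a sequence, followed by the final leaf, can be cut from R provided that:

- the width of each horizontal piece, plus the widths of the earlier vertical pieces, is at most 1;
- the height of each vertical piece, plus the heights of the earlier horizontal pieces, is at most 1;
- the final leaf satisfies both conditions.

Call a horizontal piece *low* if its height is at most θ. Discard the earliest low pieces until their total height reaches θ or none is left. This loses area at most 2θ. Split the remaining low pieces, in order, into at most 2/θ + 1 batches, each of total height at most θ. Move each batch forward to the position of its first member.

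No horizontal piece gains an earlier vertical piece. A vertical piece is overtaken by members of at most one batch. If this happens, it came after all discarded pieces, and their total height is at least θ. The conditions therefore still hold. There are now at most 3/θ + 1 runs of consecutive horizontal pieces, so the surviving pieces and the final leaf can be cut in O(1/θ) stages.

A *round* applies this operation to all current nodes that are not leaves, starting from the plate. Perform T rounds, grouped into 1/ε *phases* of 2b rounds each. They discard area at most 2εHW and use $O(T/\theta)=O(b^2/\varepsilon^3)$ stages.

A non-leaf node at the end of a phase has at most $\varepsilon^2$ times the area of its ancestor at the start of that phase. Call it *narrow* if its width is at most ε times that of the ancestor. Otherwise its height is at most ε times that of the ancestor, and we call it *flat*. An item is *bad* in this phase if it lies in a narrow node and has more than ε times its width, or lies in a flat node and has more than ε times its height.

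An item that is bad in a narrow node is too wide for any later narrow descendant of that node. The same holds for flat nodes. Each item is thus bad in at most two phases. Stop after a phase in which the bad items have area at most 2εHW, and discard them.

In each narrow node, of width ω say, choose a uniformly random vertical line. Replace the contents of the node by one row for each remaining item that the line crosses. For an item of type i, the row holds $\lfloor\omega/w_i\rfloor$ copies. The rows fit in the node, and the expected number of copies arising from each item is $(w_i/\omega)\lfloor\omega/w_i\rfloor\ge1-\varepsilon$. Treat flat nodes symmetrically. This takes O(1) further stages.

Apply the whole procedure to every pattern of an optimal LP solution of $\mathrm{FM}_\infty$, of value z, and divide the weights by 1 − ε. The resulting plan has weight at most (1 + 2ε)z. It covers the demands except for a load of area at most 4εzHW.

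The two-staged pattern with $\lfloor H/h_i\rfloor\lfloor W/w_i\rfloor$ items of type i fills at least a quarter of the plate. Such patterns cover the missing load with weight at most 16εz. Proposition 1 completes the proof. □
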